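# How Many Classes Can Be Learned? The Capacity of High-dimensional Gaussian Mixture Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $k$ Gaussian classes in $\mathbb R^d$ whose means have norm at most $\mu$, and a classifier trained on $n=d/\gamma$ labeled examples. We ask which arrangement of the means is easiest to learn, and how many classes it supports. Orthogonal means support only polynomially many classes in $\mu$. We show that the best arrangement supports $\exp\{(C(\gamma)+o(1))\mu^2\}$ classes, where
$$C(\gamma)=\max_{s>0}\frac1{2s}\log\Big(1+\frac{s^2}{s+\gamma}\Big).$$
The threshold holds whenever $\log k=o(d)$. When $\log k=o(\sqrt d)$, we also find the limiting error inside the critical window. Every arrangement that attains the threshold spreads almost all of its energy evenly over an explicit number of directions, of order $\log k$. A spectral shrinkage of the class averages attains the optimal error without knowing the arrangement, given polylogarithmically many examples per class. In contrast, class averaging, ridge-regularized cross-entropy and multiclass support vector machines need $\mu^4\gtrsim\gamma k\log k$ under every arrangement.

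## 1 Introduction

Many multiclass systems first build a feature map and then fit a linear classifier to it. The arrangement of the classes in feature space is then a design choice. If the class means are known and the noise is standard Gaussian, the best choice is the regular simplex [16]. With it, $k$ classes can be told apart once the energy $\mu^2$ of the means exceeds about $2\log k$. Orthogonal means have the same threshold.

In practice the means must be learned. Thrampoulidis, Oymak and Soltanolkotabi [23] computed the test error of several classifiers trained on $n=d/\gamma$ examples, as a function of the Gram matrix of the means. For orthogonal means they showed that class averaging is Bayes optimal, with limiting error
$$\mathbb P\Big\{G_0+\max_{j\in[k-1]}G_j\ge \frac{\mu^2}{\sqrt{\mu^2+k\gamma}}\Big\}.\tag{1.1}$$
For large $k$, this is small only when $\mu^2$ exceeds about $\sqrt{2\gamma k\log k}$, which is exponentially larger than $2\log k$. *Is this the price of learning, or the price of orthogonality? Which Gram matrix is easiest to learn, and how many classes does it support? Can the usual training algorithms benefit from it?*

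**Contributions.** We answer these questions for large $k$.

- We reduce learning to a problem with known means. If the means have Gram matrix $\Sigma$, the optimal error equals that of known means with Gram matrix $\Sigma^2(\Sigma+k\gamma I)^{-1}$, up to $O(\mu^2/\sqrt d)$. The bound is uniform in $k$ and $\Sigma$.
- We optimize over $\Sigma$. The least energy that allows $k$ classes to be learned is $(1+o(1))\log k/C(\gamma)$. We determine the error across the transition and the spectrum of every arrangement that attains it.
- We give a linear classifier that reaches this limit without knowing $\Sigma$. We also prove that no arrangement helps averaging, ridge-regularized cross-entropy, support vector machines or least-squares by more than a constant factor over (1.1).

**Related Work.** The closest results are the exact Bayes risks for independent Gaussian means, with two classes [12, 15] or a fixed number of classes [23, 13]. Such means are asymptotically orthogonal. Correlated Gaussian priors appear in multitask learning [17]. For fixed $k$, our effective Gram matrix is what Gaussian conjugacy suggests. The new feature of the reduction is that it holds for a prescribed Gram matrix of any size and rank. For growing $k$, [1] gives separation conditions up to constants, and [2] bounds the excess risk of reduced-rank discriminant analysis. These works do not optimize the arrangement.

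Channel capacity has been linked to classification before, for known subspace models [18] and for unsupervised estimation of randomly placed centers [21]. In wireless communication it is well known that channel uncertainty penalizes spreading energy over too many dimensions [14]. The quantity $s^2/(s+\gamma)$ has the form of the effective signal-to-noise ratio of pilot-based schemes [9], whose energy efficiency peaks at a nonzero value of that ratio [8]. The same mechanism operates here. However, our unknown is a rotation of $\mathbb R^d$, the codewords are their own pilots, and the converse must cover all arrangements and learners. Our coding arguments build on Shannon's spherical codes [22] and on the second-order theory of [10, 19].

**Notation.** We write $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Scalar functions, including $(t)_+=\max(t,0)$, act on symmetric matrices through their eigenvalues. The variables $G,G_0,G_1,\dots$ are independent standard Gaussians, with tail function $Q$. Logarithms are natural. Throughout,
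$$\gamma=d/n,\qquad \rho(s)=\frac{s}{s+\gamma},\qquad f(s)=\sqrt{\rho(s)}.$$

## 2 Problem formulation

### 2.1 Data model

We use the Gaussian mixture model of [23] with equal priors and unit noise:
$$Y\sim\mathrm{Unif}[k],\qquad x=\boldsymbol\mu_Y+z,\qquad z\sim\mathcal N(0,I_d).$$
The training set $\mathcal D=\{(x_i,Y_i)\}_{i\le n}$ and the test pair $(x,Y)$ are independent draws. Class $\ell$ has $n_\ell$ training examples. Let $M=[\boldsymbol\mu_1,\dots,\boldsymbol\mu_k]\in\mathbb R^{d\times k}$. We call $\Sigma=M^TM$ the *geometry*. It is *admissible* if $\|\boldsymbol\mu_\ell\|\le\mu$ for all $\ell$.

### 2.2 Classification algorithms

A linear classifier predicts $\arg\max_\ell\,\langle w_\ell,x\rangle+b_\ell$, with ties going to the smallest index. Let $W$ have rows $w_\ell^T$.

**Sign-constrained classifiers.** These have arbitrary intercepts and weights $w_\ell=\sum_i\alpha_{i\ell}x_i$, where
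$$\alpha_{i\ell}\ge0\ \text{ if }Y_i=\ell,\qquad \alpha_{i\ell}\le 0\ \text{ if }Y_i\ne\ell,\qquad \sum_i\alpha_{i\ell}\ge0.\tag{2.1}$$
Class averaging, $w_\ell=n^{-1}\sum_{i:Y_i=\ell}x_i$, is one example. Another is any minimizer over $(W,b)$ of
$$\sum_i\mathcal L_i(Wx_i+b)+\lambda_0\|W\|_F^2,\qquad\lambda_0>0,$$
where $\mathcal L_i:\mathbb R^k\to\mathbb R$ is convex, nonincreasing in coordinate $Y_i$ and nondecreasing in the others. Indeed, optimality gives subgradients $g_i$ with $2\lambda_0w_\ell=-\sum_ig_{i\ell}x_i$ and $\sum_ig_{i\ell}=0$. This covers cross-entropy, multiclass hinge losses, and one-vs-all logistic and hinge losses, with any class weights. The hard-margin SVM with intercepts satisfies (2.1) by its KKT conditions.

**Least-squares (LS).** This classifier minimizes $\sum_i\|Wx_i+b-e_{Y_i}\|^2$.

**Shrunken averaging.** Let $\bar X\in\mathbb R^{d\times k}$ hold the empirical class means, and let $D=\mathrm{diag}(\sqrt{n_\ell/n})$. Put
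$$F=\bar XD,\qquad \widehat K=\big(F^TF-(\gamma+\tau)I\big)_+,\qquad \widehat M=F\rho(\widehat K)D^{-1},\tag{2.2}$$
where $\tau=6(\mu+\sqrt\gamma)\sqrt{k/n}$. If some class is unobserved, set $\widehat M=0$. The classifier assigns $x$ to the nearest column of $\widehat M$. This estimator is a thresholded version of the Efron–Morris estimator [4].

### 2.3 Test error and optimal error

Given the training set, $\mathbb P_{e|c}$ is the test error on class $c$, and $\mathbb P_e=k^{-1}\sum_c\mathbb P_{e|c}$. Define
$$\mathbb P_{\rm opt}(\Sigma)=\inf_{\text{learners}}\ \sup_{M:\,M^TM=\Sigma}\mathbb E\,\mathbb P_e,\qquad \mathbb P^\star(k,\mu)=\inf_{\Sigma\text{ admissible}}\mathbb P_{\rm opt}(\Sigma).$$
The learner may be nonlinear and randomized, and it may know $\Sigma$. Only the orientation of the means is hidden from it.

Equivalently, $\mathbb P_{\rm opt}(\Sigma)$ is the Bayes risk under a Haar-distributed orientation. To see this, apply a fresh Haar rotation to all features before running the Bayes rule. The resulting risk is the same for every $M$.

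Finally, $\mathbb P_{\rm genie}(\Sigma)$ is the least error when the means are known. The nearest-mean rule attains it.

### 2.4 High-dimensional regime

**Assumption 1.** We let $n,d,k\to\infty$ with $\gamma=d/n>0$ fixed. The energy and the geometry may vary along the sequence.

## 3 Results for the optimal classifier

### 3.1 The error of an arbitrary geometry

**Theorem 3.1.** *Let $d\ge2$ and $n,k\ge1$. For admissible $\Sigma$, put*
$$\Sigma_\gamma=\Sigma^2(\Sigma+k\gamma I)^{-1},\qquad \kappa=\Big(3+\frac{21}{\gamma}\Big)\frac{\mu^4}{d}.$$
*Then $|\mathbb P_{\rm opt}(\Sigma)-\mathbb P_{\rm genie}(\Sigma_\gamma)|\le\sqrt{\kappa/2}$.*

For $\Sigma=\mu^2I$ this recovers (1.1). In general, if the means have average energy $s$ along a principal direction, a fraction $\rho(s)$ of that energy survives learning. This favors geometries of low rank, and the effect is already visible with three classes.

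**Proposition 3.2.** *Fix $k\ge3$ and $\gamma>0$. For all sufficiently small $\mu>0$, the regular simplex of radius $\mu$ does not minimize $\lim_{d\to\infty}\mathbb P_{\rm opt}(\Sigma)$ over admissible geometries.*

### 3.2 Capacity and the optimal geometry

Define
$$C=C(\gamma)=\max_{s>0}\frac{\log(1+s\rho(s))}{2s}.$$
Lemma B.1 shows that the maximizer $s_\star$ is unique. Set
$$p_\star=s_\star\rho(s_\star),\qquad V=\frac{p_\star(p_\star+2)}{2s_\star(1+p_\star)^2}.$$

**Theorem 3.3.** *Let Assumption 1 hold with $\log k=o(d)$.*

*(a) If $\limsup(\log k)/\mu^2<C$, then $\mathbb P^\star(k,\mu)\to0$. If $\liminf(\log k)/\mu^2>C$, then $\mathbb P^\star(k,\mu)\to1$.*

*(b) If $\log k=o(\sqrt d)$, then*
$$\mathbb P^\star(k,\mu)=Q\Big(\frac{C\mu^2-\log k}{\mu\sqrt V}\Big)+o(1).$$

*(c) Suppose that $(\log k)/\mu^2\to C$, and that admissible geometries satisfy $\limsup\mathbb P_{\rm opt}(\Sigma)<1$. For every $\delta\in(0,s_\star)$, the matrix $\Sigma/k$ has $(1+o(1))\mu^2/s_\star$ eigenvalues in $[s_\star-\delta,s_\star+\delta]$. Its other eigenvalues sum to $o(\mu^2)$.*

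The threshold is attained by means drawn at random from a sphere in dimension $\lceil\mu^2/s_\star\rceil$. Part (c) says that this effective dimension is forced. With fewer directions the classes are too crowded, and with more directions each one is learned too poorly.

**As many examples as features.** For $\gamma=1$ we have $C\approx0.214$ and $s_\star\approx1.61$. To first order, $k$ classes need energy $4.67\log k$ and should occupy $2.9\log k$ dimensions.

**Many examples.** As $\gamma\to0$, we have $C\to1/2$ and $V\to1$. These are the constants for known means [20].

**Range of validity.** The theorem allows $k$ to be far larger than $d$. Some growth condition is needed, since even with known means Fano's inequality requires $\log k\le(1+o(1))\frac d2\log(1+\mu^2/d)$ for vanishing error.

## 4 Results for linear classifiers

### 4.1 Shrunken averaging

Knowledge of $\Sigma$ is unnecessary once each class has moderately many examples.

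**Theorem 4.1.** *Let Assumption 1 hold with $\mu\ge1$ and $k(\mu^{10}+\log k)=o(n)$. Uniformly over admissible means, the classifier (2.2) satisfies $\mathbb E\,\mathbb P_e\le\mathbb P_{\rm opt}(M^TM)+o(1)$.*

At the threshold of Theorem 3.3, this asks only that $n/k\gg\log^5k$.

### 4.2 Averaging, cross-entropy and support vector machines

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that the following holds under Assumption 1, for any admissible means and any fixed $\epsilon\in(0,1/2)$.*

*(a) If $\mu^4\le c_0\epsilon^3\gamma k\log k$, then with probability tending to one, every sign-constrained classifier has $\mathbb P_e\ge1/2-\epsilon$.*

*(b) If $\mu^4\log k=o(k)$, then with probability tending to one, every sign-constrained classifier has $\mathbb P_e\ge1-\epsilon$.*

These bounds hold simultaneously over the family. They therefore allow the loss, regularization strength and intercepts to be tuned with knowledge of the true means. By (1.1), the order $\gamma k\log k$ is best possible.

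To compare the results, take $\mu^2=2\log k/C$ and $k\log^5k=o(n)$. There is then a geometry on which the error of shrunken averaging tends to zero, while that of every sign-constrained classifier tends to one. Shrinkage lets examples from similar classes enter $w_\ell$ with positive coefficients, which (2.1) forbids.

### 4.3 Least-squares

LS need not satisfy (2.1). We treat it in the order of limits used in [23].

**Proposition 4.3.** *Fix $\gamma<1$ and $\epsilon\in(0,1/2)$. Fix a sufficiently large $k$ and an admissible geometry with $\mu^4\le c_0\epsilon^3\gamma k\log k$. As $n,d\to\infty$, LS has $\mathbb P_e\ge1/2-\epsilon$ with probability tending to one.*

## 5 Proof outline for the capacity theorem: key ideas and challenges

**Step I: Removing the training set.** The posterior of the orientation is a distribution on the orthogonal group, and the means may span all of $\mathbb R^d$. We avoid computing this posterior. Integration by parts along plane rotations shows that a linear estimator is nearly optimal for every design. Hence one more example barely changes the posterior mean. The Gaussian log-Sobolev inequality then shows that the test point is nearly Gaussian given its label and the training set.

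**Step II: Bounding all geometries at once.** We now have a Gaussian channel whose gains $\rho(s_j)$ depend on the codebook. An individual class can allocate its energy differently from the average class. For example, some classes could be sacrificed to teach directions that others use. We show that this does not help by proving
$$\tfrac12\log\big(1+e\rho(s)\big)\le\tfrac\lambda2\,e+\big(C-\tfrac\lambda2\big)s\qquad\text{for all }e,s\ge0,$$
for a suitable $\lambda$. Here $e$ is the energy of one class in a direction, and $s$ is the average energy in that direction.

**Step III: The critical window.** Equality above requires $s\in\{0,s_\star\}$. This determines the spectrum of any nearly optimal geometry. It also determines the variance of the log-likelihood ratio for almost every class, which gives the Gaussian limit. Random spherical codes match the bound.

Complete proofs are in Appendices A–D.

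## 6 Future Directions

The optimal geometry for fixed $k$ remains open. Theorem 3.1 reduces it to a finite-dimensional problem. It would also be useful to find the capacity when $\Sigma$ is unknown and each class has a bounded number of examples. Finally, Theorem 4.2 concerns Frobenius-norm regularization. We do not know whether cross-entropy with a nuclear-norm penalty attains $C(\gamma)$.

## A Reduction to known means

Fix $A=[a_1,\dots,a_k]\in\mathbb R^{d\times k}$ with $A^TA=\Sigma$. Let $M=UA$, with $U$ Haar distributed on $O(d)$. Put
$$S=AA^T/k,\qquad v_c=f(S)a_c.$$
The Gram matrix of the $v_c$ is $A^T\rho(S)A=\Sigma_\gamma$.

### A.1 Two lemmas

**Lemma A.1.** *For every $S'\succeq0$,*
$$\frac1k\sum_c\|(f(S')-f(S))a_c\|^2\le\|S'-S\|_F^2/\gamma.$$

*Proof.* The left side equals $\|(f(S')-f(S))S^{1/2}\|_F^2$. For $s,t\ge0$,
$$|f(t)-f(s)|\sqrt s\le|\rho(t)-\rho(s)|\sqrt{s+\gamma}\le|t-s|/\sqrt\gamma.$$
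Compare the two matrices entrywise, using an eigenbasis of $S'$ on the left and one of $S$ on the right. ∎

The next lemma is a van Trees argument [5] on the orthogonal group.

**Lemma A.2.** *Suppose we observe $x_i=Ua_i'+z_i$ for finitely many fixed vectors $a_i'$, with independent standard Gaussian noises. Let $B=\sum_ia_i'a_i'^T$ and $\widetilde U=(\sum_ix_ia_i'^T)(B+dI)^{-1}$. Let $\widehat U$ be the posterior mean of $U$. For every $a\in\mathbb R^d$,*
$$\mathbb E\|(U-\widetilde U)a\|^2=d\,a^T(B+dI)^{-1}a,$$
$$\mathbb E\|(U-\widehat U)a\|^2\ge d\,a^T(B+dI)^{-1}a-\frac{\|a\|^2\operatorname{tr}B}{(d-1)^2}.$$

*Proof.* By invariance, take $B=\mathrm{diag}(b_1,\dots,b_d)$. Let $u_j$ be the columns of $U$. Dividing the columns of $\sum_ix_ia_i'^T$ by $\sqrt{b_j}$ gives the sufficient statistic
$$y_j=\sqrt{b_j}\,u_j+g_j,\qquad g_j\overset{iid}\sim\mathcal N(0,I_d).\tag{A.1}$$
When $b_j=0$, let $y_j$ be an independent Gaussian vector appended to the data.

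The joint law is invariant under $(u_j,y_j)\mapsto(-u_j,-y_j)$ for any single $j$. Hence, for either estimator, the errors in different columns are orthogonal in expectation. Column $j$ of $\widetilde U$ is $\sqrt{b_j}\,y_j/(b_j+d)$, whose mean squared error is $d/(b_j+d)$. This proves the equality.

Fix $j$ and put $q=\mathbb E\|\hat u_j\|^2=\mathbb E\langle\hat u_j,u_j\rangle$. The mean squared error of $\hat u_j$ is $1-q$. For $i\ne j$, let $U_t$ be obtained from $U$ by replacing $(u_j,u_i)$ with
$$(u_j\cos t+u_i\sin t,\ \ u_i\cos t-u_j\sin t).$$
By Haar invariance, $\iint\langle\hat u_j(y),U_te_i\rangle\,p(y\mid U_t)\,dy\,dU$ does not depend on $t$. Differentiating at zero gives
$$q=\mathbb E[\langle\hat u_j,u_i\rangle\xi_i],\qquad \xi_i=\sqrt{b_j}\langle g_j,u_i\rangle-\sqrt{b_i}\langle g_i,u_j\rangle.$$
Here $\mathbb E\xi_i^2=b_i+b_j$. Since the $u_i$ form an orthonormal basis,
$$\sum_{i\ne j}\mathbb E\langle\hat u_j,u_i\rangle^2=q-\mathbb E\langle\hat u_j,u_j\rangle^2\le q-q^2.$$
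Summing over $i\neq j$ and applying Cauchy–Schwarz yields
$$(d-1)^2q^2\le q(1-q)\big((d-2)b_j+\operatorname{tr}B\big).$$
As $d(d-2)\le(d-1)^2$, we get $q\le h/(1+h)$ with $h=b_j/d+\operatorname{tr}B/(d-1)^2$. Therefore
$$q\le\frac{b_j}{b_j+d}+\frac{\operatorname{tr}B}{(d-1)^2},$$
which proves the inequality. ∎

### A.2 Proof of Theorem 3.1

Let $\mathbb P$ be the joint law of $(\mathcal D,Y,x)$. Given centers $m_c=m_c(\mathcal D)$, let $\mathbb P_m$ be the law obtained by replacing the test point with $m_Y+z$. Put $\bar{\boldsymbol\mu}=\mathbb E[\boldsymbol\mu_Y\mid\mathcal D,Y,x]$.

Given $(\mathcal D,Y)$, the log-density of $x$ relative to $\mathcal N(m_Y,I)$ has gradient $\bar{\boldsymbol\mu}-m_Y$. The Gaussian log-Sobolev inequality [7] bounds relative entropy by half the relative Fisher information. Thus
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_m)\le\tfrac12\mathbb E\|\bar{\boldsymbol\mu}-m_Y\|^2.\tag{A.2}$$
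We approximate $\bar{\boldsymbol\mu}$ in three steps.

**A linear estimate.** Condition on all labels. Use Lemma A.2 with $B=\sum_{i\le n}a_{Y_i}a_{Y_i}^T$ and $a=a_Y$. Including the test point changes $B$ to $B+aa^T$.

Put $h=a^T(B+dI)^{-1}a\le\mu^2/d$. Then $a^T(B+aa^T+dI)^{-1}a=h/(1+h)$. By orthogonality of conditional expectation,
$$\begin{aligned}\mathbb E\|\bar{\boldsymbol\mu}-\widetilde Ua\|^2&=\mathbb E\|Ua-\widetilde Ua\|^2-\mathbb E\|Ua-\bar{\boldsymbol\mu}\|^2\\&\le dh^2+\frac{(n+1)\mu^4}{(d-1)^2}\le\Big(1+\frac8\gamma\Big)\frac{\mu^4}d.\end{aligned}\tag{A.3}$$

**An orthogonal frame.** Still conditioning on the labels, work in an eigenbasis of $B$ with $b_1\ge\dots\ge b_d$. Set $\widehat S=B/n$ and $h_j=y_j/\sqrt{b_j+d}$, with $y_j$ as in (A.1). Column $j$ of $\widetilde U$ is $f(b_j/n)h_j$.

Apply Gram–Schmidt to the $h_j$ to get an orthogonal matrix $O$ with columns $o_j$. Let $\Pi$ project onto the span of $h_1,\dots,h_{j-1}$. Given $(u_i,g_i)_{i<j}$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension $d-j+1$. Hence
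$$\mathbb E\|\Pi u_j\|^2\le\min\Big(1,\frac{j-1}{d-j+1}\Big)\le\frac{2(j-1)}d.$$
Since $\mathbb E\|\Pi g_j\|^2=j-1$, it follows that $\mathbb E\|\Pi h_j\|^2\le2(j-1)/d$. Also $\mathbb E\|h_j\|^2=1$, so $\mathbb E(\|h_j\|-1)^2\le\operatorname{Var}\|h_j\|^2\le2/d$. Consequently,
$$\mathbb E\|h_j-o_j\|^2\le3\,\mathbb E\|\Pi h_j\|^2+2\,\mathbb E(\|h_j\|-1)^2\le6j/d.$$
The vectors $h_j-o_j$ are orthogonal in expectation, again by sign symmetry. Moreover, $\operatorname{tr}\widehat S\le\mu^2$ gives $\rho(b_j/n)\le\mu^2/(j\gamma)$. Therefore
$$\mathbb E\|\widetilde Ua-Of(\widehat S)a\|^2\le\frac{6\mu^4}{\gamma d}.\tag{A.4}$$

**Averaging over labels.** The matrix $\widehat S$ averages $n$ independent matrices with mean $S$ and Frobenius norm at most $\mu^2$. So $\mathbb E\|\widehat S-S\|_F^2\le\mu^4/n$, and Lemma A.1 gives
$$\mathbb E\|f(\widehat S)a_Y-v_Y\|^2\le\mu^4/d.\tag{A.5}$$

Let $\widetilde{\mathbb P}=\mathbb P_m$ for $m_c=Ov_c$. Combining (A.2)–(A.5),
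$$\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})\le\frac32\Big(2+\frac{14}\gamma\Big)\frac{\mu^4}d=\kappa.\tag{A.6}$$
Under $\widetilde{\mathbb P}$, the centers are known functions of the data and have Gram matrix $\Sigma_\gamma$. The least error under $\widetilde{\mathbb P}$ is thus $\mathbb P_{\rm genie}(\Sigma_\gamma)$. Pinsker's inequality completes the proof. ∎

### A.3 Proof of Proposition 3.2

For fixed $k$ and $\mu\to0$ we have $\|v_c\|=O(\mu^2)$. Hence
$$k\big(1-\mathbb P_{\rm genie}(\Sigma_\gamma)\big)=\mathbb E\max_ce^{\langle v_c,z\rangle-\|v_c\|^2/2}=1+\mathbb E\max_c\langle v_c,z\rangle+O(\mu^4).$$
Place all means at $\pm\mu e_1$, using both signs. The expected maximum on the right is then $(\sqrt{2/\pi}+o(1))\mu^2/\sqrt\gamma$.

For the simplex, the nonzero eigenvalues of $S$ equal $\mu^2/(k-1)$. The expected maximum is therefore at most
$$\frac{\mu^2}{\sqrt\gamma}\cdot\frac{\sqrt k}{k-1}\,\mathbb E\max_{c\le k}G_c.$$
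With $\Phi=1-Q$, Cauchy–Schwarz gives the classical bound
$$\mathbb E\max_{c\le k}G_c=\mathbb E\big[G\,(k\Phi(G)^{k-1}-1)\big]\le\frac{k-1}{\sqrt{2k-1}}.$$
Since $k/(2k-1)\le3/5<2/\pi$, the simplex is strictly worse for small $\mu$. ∎

## B Capacity (Proof of Theorem 3.3)

### B.1 A scalar inequality

Let $H(s)=\frac12\log(1+s\rho(s))$. The ratio $H(s)/s$ tends to zero at $0$ and at $\infty$, so it has a maximizer $s_\star$. Define
$$\lambda=\frac{\rho(s_\star)}{1+p_\star},\qquad\lambda'=C-\frac\lambda2,\qquad\theta(s)=\max\Big(1,\frac{\rho(s)}\lambda\Big),$$
$$g(s)=\max_{e\ge0}\tfrac12\big[\log(1+e\rho(s))-\lambda e\big]=\tfrac12\Big[\log\theta(s)-1+\frac1{\theta(s)}\Big].$$

**Lemma B.1.** *We have $\lambda'>0$ and $g(s)\le\lambda's$, with equality exactly at $0$ and $s_\star$. The maximizer $s_\star$ is unique.*

*Proof.* Since $\theta(s_\star)=1+p_\star$, substitution gives $g(s_\star)=\lambda's_\star>0$. Taking $e=s$ shows that $g(s)\ge H(s)-\lambda s/2$, with equality at $s_\star$. As $H'(s_\star)=C$, it follows that $g'(s_\star)=\lambda'$.

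Direct differentiation gives $g'(s)=\gamma(\rho(s)-\lambda)_+/(2s^2)$. So $g'(s)-\lambda'$ has the sign of
$$\psi(s)=\rho(s)-\lambda-2\lambda's^2/\gamma.$$
This function is strictly concave, with $\psi(0)<0$ and $\psi(s_\star)=0$. It is positive somewhere in $(0,s_\star)$, because $g(s)-\lambda's$ vanishes at both endpoints. Its signs are therefore negative, positive, negative, with the last change at $s_\star$. This proves the inequality and its equality cases.

Finally, $H(s)\le g(s)+\lambda s/2<Cs$ for $s\notin\{0,s_\star\}$. ∎

### B.2 Two reductions

The error $\mathbb P^\star(k,\mu)$ is nonincreasing in $\mu$. By monotonicity and passage to subsequences, we may assume that $(\log k)/\mu^2\to R\in(0,\infty)$. In part (b) we may also assume that
$$\frac{C\mu^2-\log k}{\mu\sqrt V}\to t\in\mathbb R.\tag{B.1}$$
Then $\mu\to\infty$ and $\kappa=o(\mu^2)$. In part (b), $\kappa\to0$, so Theorem 3.1 applies directly.

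For the other parts, we use (A.6) and data processing. For every event $\mathcal E$,
$$\mathbb P(\mathcal E)\le\frac{\kappa+\log2}{\log(1/\widetilde{\mathbb P}(\mathcal E))}.\tag{B.2}$$
Thus an event of $\widetilde{\mathbb P}$-probability $e^{-\Omega(\mu^2)}$ has $\mathbb P$-probability $o(1)$.

### B.3 Achievability

Put $r=\lceil\mu^2/s_\star\rceil$, $s=\mu^2/r$ and $p=s\rho(s)$. Eventually $r\le d$. Draw the $a_c$ independently and uniformly from the sphere of radius $\mu$ in $\mathbb R^r$. Then $\mathbb E\|S-sI_r\|_F^2\le\mu^4/k$.

Two Gaussians with identity covariance are no farther apart in total variation than their means are in norm. By Lemma A.1, replacing $v_c$ with $f(s)a_c$ therefore changes the expected genie error by at most $\mu^2/\sqrt{\gamma k}=e^{-\Omega(\mu^2)}$.

The new centers are independent and uniform on the sphere of radius $\sqrt{rp}$. A spherical cap of angle $\vartheta\le\pi/2$ has measure at most $\sin^{r-1}\vartheta$. Condition on the angle between the test point and its true center, and take a union bound over the other centers. This gives
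$$\mathbb E\,\mathbb P_{\rm genie}(\Sigma_\gamma)\le\mathbb E\min(1,ke^{-\Lambda})+e^{-\Omega(\mu^2)},\tag{B.3}$$
where, with $G$ and $\chi^2_{r-1}$ independent,
$$\Lambda=\frac{r-1}2\log\Big(1+\frac{(\sqrt{rp}+G)_+^2}{\chi^2_{r-1}}\Big).$$
Some realization of the means does at least as well as this average. Note that $\frac r2\log(1+p)=C\mu^2+O(1)$.

If $R<C$, Gaussian and chi-square tail bounds give $\Lambda\ge(R+C)\mu^2/2$ except with probability $e^{-\Omega(\mu^2)}$. So (B.3) is exponentially small. Applying (B.2) to the error event of the rule that selects the nearest $Ov_c$ proves the first half of (a).

Under (B.1), the delta method gives
$$\frac{\Lambda-C\mu^2}{\sqrt r}\ \Rightarrow\ \frac{2\sqrt{p_\star}\,G_1-\sqrt2\,p_\star G_2}{2(1+p_\star)}\sim\mathcal N(0,s_\star V).$$
Hence the right side of (B.3) tends to $Q(t)$. This proves the upper bound in (b).

### B.4 The strong converse and the optimal spectrum

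Take any admissible geometry, and choose coordinates with $S=\mathrm{diag}(s_j)$. Discard the coordinates with $s_j=0$, in which all $a_c$ vanish. The remaining $s_j$ are the nonzero eigenvalues of $\Sigma/k$, and $\sum_js_j\le\mu^2$.

Write $\theta_j=\theta(s_j)$. Let $\imath_c$ be the log-likelihood ratio of $\mathcal N(v_c,I)$ against $\mathcal N(0,\mathrm{diag}(\theta_j))$, evaluated at $v_c+z$. For any $\omega>0$, we have the standard bound [10, 19]
$$1-\mathbb P_{\rm genie}(\Sigma_\gamma)\le\frac1k\sum_c\mathbb P\{\imath_c>\log k-\omega\}+e^{-\omega}.\tag{B.4}$$
Indeed, where $\imath_c\le\log k-\omega$, the density of class $c$ is at most $ke^{-\omega}$ times the reference density. The decision regions have total reference mass one.

Since $v_{cj}^2=\rho(s_j)a_{cj}^2$ and $\rho/\theta\le\lambda$,
$$\mathbb E\,\imath_c=\sum_jg(s_j)+\frac12\sum_j\frac{\rho(s_j)}{\theta_j}a_{cj}^2\le C\mu^2-\Delta,\qquad\Delta:=\lambda'\mu^2-\sum_jg(s_j).\tag{B.5}$$
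Lemma B.1 gives $\Delta\ge0$. The centered ratio is
$$\imath_c-\mathbb E\,\imath_c=\sum_j\big[\alpha_jz_j-\beta_j(z_j^2-1)\big],\qquad\alpha_j=\frac{v_{cj}}{\theta_j},\quad\beta_j=\frac{1-\theta_j^{-1}}2\in[0,\tfrac12].$$
Its variance is $\sigma_c^2=\sum_j(\alpha_j^2+2\beta_j^2)$. For $|u|\le1/2$, its log-moment generating function is
$$\sum_j\Big[u\beta_j-\tfrac12\log(1+2u\beta_j)+\frac{u^2\alpha_j^2}{2(1+2u\beta_j)}\Big]=\frac{u^2\sigma_c^2}2\big(1+O(|u|)\big),\tag{B.6}$$
with an absolute implied constant.

Introduce the subprobability measures
$$\nu_c=\mu^{-2}\sum_ja_{cj}^2\,\delta_{s_j},\qquad\nu=\frac1k\sum_c\nu_c=\mu^{-2}\sum_js_j\,\delta_{s_j}.$$
In terms of them,
$$\frac{\sigma_c^2}{\mu^2}=\int\frac{\rho}{\theta^2}\,d\nu_c+\int\frac{(1-1/\theta(s))^2}{2s}\,d\nu(s).\tag{B.7}$$
Both integrands are bounded and continuous, because $\theta=1$ near zero. So $\sigma_c^2=O(\mu^2)$ uniformly in $c$.

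Apply Chernoff's bound in (B.4), using (B.5) and (B.6), with $\omega$ a small multiple of $\mu^2$. Then apply (B.2) to the event that the Bayes rule is correct. We obtain
$$\liminf\frac{\log k-C\mu^2+\Delta}{\mu^2}>0\quad\Longrightarrow\quad\mathbb P_{\rm opt}(\Sigma)\to1.\tag{B.8}$$
This proves the second half of (a).

Under the hypotheses of (c), applying (B.8) along subsequences forces $\Delta=o(\mu^2)$. Now
$$\frac\Delta{\mu^2}=\lambda'\big(1-\nu(0,\infty)\big)+\int\Big(\lambda'-\frac{g(s)}s\Big)d\nu(s).$$
The integrand is continuous and is positive except at $s_\star$. It tends to $\lambda'$ at $0$ and at $\infty$. Hence $\nu\to\delta_{s_\star}$ weakly. For $I=[s_\star-\delta,s_\star+\delta]$, the number of eigenvalues in $I$ is $\mu^2\int_Is^{-1}d\nu$, and the others sum to $\mu^2\nu(I^c)$. This proves (c).

### B.5 The converse in the critical window

Assume (B.1). By (B.8) and passage to subsequences, it suffices to treat geometries with $\Delta=o(\mu^2)$. As above, $\nu\to\delta_{s_\star}$.

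The $\nu_c$ have mass at most one and average to $\nu$. Hence $\nu_c\to\delta_{s_\star}$ uniformly over all but $o(k)$ classes. For these classes, (B.7) gives
$$\frac{\sigma_c^2}{\mu^2}\to\frac{p_\star+p_\star^2/2}{s_\star(1+p_\star)^2}=V.$$
Taking $u$ of order $1/\mu$ in (B.6) shows that $(\imath_c-\mathbb E\,\imath_c)/\mu\Rightarrow\mathcal N(0,V)$.

Now use (B.4) with $\omega=\sqrt\mu$, together with $\mathbb E\,\imath_c\le C\mu^2$. This gives $\liminf\mathbb P_{\rm genie}(\Sigma_\gamma)\ge Q(t)$. Theorem 3.1 completes the proof of (b). ∎

## C Shrunken averaging (Proof of Theorem 4.1)

The classifier is rotation equivariant, so we may take $M=UA$ as in Appendix A. With probability $1-o(1)$, all $n_\ell\ge n/(2k)$. Condition on such labels.

We have $F=MD+N/\sqrt n$, where $N$ is a standard Gaussian $d\times k$ matrix. Put $K=D\Sigma D$, so that $\operatorname{tr}K\le\mu^2$. The estimator of Lemma A.2 satisfies
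$$\widetilde UAD=F(AD)^T\big(AD^2A^T+\gamma I\big)^{-1}AD=F\rho(K).$$

Standard bounds on Gaussian singular values [24] give, with probability $1-o(1)$,
$$\|(MD)^TN\|\le3\mu\sqrt k,\qquad\|N^TN-dI\|\le4\sqrt{dk}+4k.$$
On this event, $E=F^TF-K-\gamma I$ satisfies $\|E\|\le\tau$ for large $n$.

We next use the usual soft-thresholding argument (cf. [11]). The matrix $\widehat K$ is the Frobenius projection of $K+E-\tau I$ onto the positive semidefinite cone. Since $0\preceq\tau I-E\preceq2\tau I$,
$$\|\widehat K-K\|_F^2\le\langle\tau I-E,\,K-\widehat K\rangle\le2\tau\operatorname{tr}K\le2\tau\mu^2.$$
The function $\rho$ is $1/\gamma$-Lipschitz, and hence also $1/\gamma$-Lipschitz in Frobenius norm. Moreover $\|F\|^2=O(\mu^2)$. Writing $\widehat{\boldsymbol\mu}_c$ for the columns of $\widehat M$, we get
$$\frac1k\sum_c\|\widehat{\boldsymbol\mu}_c-\widetilde Ua_c\|^2\le2\|F(\rho(\widehat K)-\rho(K))\|_F^2=O\big(\mu^5\sqrt{k/n}\big)=o(1).$$

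By (A.2) and (A.3), $\mathbb P$ is within $o(1)$ in total variation of $\mathbb P_m$ with $m_c=\widetilde Ua_c$. By the last display, the same holds with $m_c=\widehat{\boldsymbol\mu}_c$. Under the latter law, shrunken averaging is an optimal rule. Its risk under $\mathbb P$ is therefore at most $\mathbb P_{\rm opt}(\Sigma)+o(1)$. ∎

## D Lower bounds for the standard classifiers

We use three known inequalities. Below, $z$ is a standard Gaussian vector.

- **Sudakov** [24]. If $N$ vectors $u_j$ are pairwise at distance at least $\delta$, then $\mathbb E\max_j\langle u_j,z\rangle\ge c_1\delta\sqrt{\log N}$, for an absolute $c_1>0$.
- **Nazarov** [3]. Consider a polyhedron defined by at most $k$ half-spaces. Moving each boundary outward by at most $h$ increases its standard Gaussian measure by at most $h(\sqrt{2\log k}+2)$.
- **Gordon** [6]. Let $Z$ be a standard Gaussian $d\times n$ matrix and $T$ a set of unit vectors in $\mathbb R^n$. With probability at least $1-e^{-u^2/2}$,
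$$\inf_{\beta\in T}\|Z\beta\|\ge\sqrt{d-1}-\mathbb E\sup_{\beta\in T}\langle z,\beta\rangle-u.$$

### D.1 A deterministic criterion

**Lemma D.1.** *Fix a linear classifier, a set $\mathcal G\subseteq[k]$, and scales $t_\ell>0$ for $\ell\in\mathcal G$. For distinct $j,c\in\mathcal G$ with $t_j\ge t_c$, put $u_{jc}=(w_j-w_c)/t_j$. Let $\delta>0$. Suppose that, whenever these vectors are defined,*
$$\max_\ell|\langle u_{jc},\boldsymbol\mu_\ell\rangle|\le m+\eta\|u_{jc}\|,\qquad\|u_{jc}\|\ge\delta,\qquad\|u_{jc}-u_{j'c}\|\ge\delta\quad(j\ne j').$$
*Then the following hold.*

*(i) $\sum_{c\in\mathcal G}(1-\mathbb P_{e|c})\le1+k(m/\delta+\eta)(\sqrt{2\log k}+2)$.*

*(ii) Let $\epsilon\in(0,1)$ and $\eta\le\epsilon/2$. If $N\ge2$ classes in $\mathcal G$ have $\mathbb P_{e|c}\le(1-\epsilon)/2$, then $c_1\delta\sqrt{\log(N-1)}\le4m/\epsilon$.*

*Proof.* (i) Let $\mathcal K_c$ be the set where $c$ strictly beats every other class in $\mathcal G$. These polyhedra are disjoint, and ties within $\mathcal G$ have probability zero. Translation by $\boldsymbol\mu_c$ moves each boundary of $\mathcal K_c$ by at most $m/\delta+\eta$. By Nazarov's inequality,
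$$1-\mathbb P_{e|c}\le\mathbb P\{z\in\mathcal K_c\}+(m/\delta+\eta)(\sqrt{2\log k}+2).$$
Sum over $c$.

(ii) Among the $N$ classes, let $c$ have the smallest scale. For each other class $j$ among them, write $u_j=u_{jc}$ and $b_j'=(b_j-b_c)/t_j$.

On its own test points, class $j$ beats $c$ with probability at least $(1+\epsilon)/2$. The $(1+\epsilon)/2$ quantile of $G$ is at least $\epsilon$, so
$$\langle u_j,\boldsymbol\mu_j\rangle+b_j'\ge\epsilon\|u_j\|.$$
Class $c$ is also classified correctly with probability at least $(1+\epsilon)/2$. On that event, for all these $j$,
$$\langle u_j,z\rangle\le-\langle u_j,\boldsymbol\mu_c\rangle-b_j'\le\langle u_j,\boldsymbol\mu_j-\boldsymbol\mu_c\rangle-\epsilon\|u_j\|\le2m.$$
Applied to a single $j$, this gives $\|u_j\|\le2m/\epsilon$. It also shows that $\max_j\langle u_j,z\rangle$ has median at most $2m$.

By the Gaussian Poincaré inequality, the standard deviation of this maximum is at most $2m/\epsilon$. Its mean is therefore at most $4m/\epsilon$. Sudakov's inequality finishes the proof. ∎

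### D.2 Proof of Theorem 4.2

In both parts, $\mu=o(\sqrt k)$. Let $X$ and $Z$ be the $d\times n$ matrices of training features and training noises. Define
$$\mathcal B=\Big\{\beta\in\mathbb R^n:\ \|\beta\|_1\le8,\ \ \|\beta\|^2\ge\frac{\epsilon k}{8n}\Big\}.$$

**A good event.** Put $h=\sqrt{8\log k}$. For all $g,\beta\in\mathbb R^n$, with the absolute value taken entrywise,
$$|\langle g,\beta\rangle|\le h\|\beta\|_1+\|(|g|-h)_+\|\,\|\beta\|.\tag{D.1}$$
For standard Gaussian $g$, we have $\mathbb E\|(|g|-h)_+\|^2\le ne^{-h^2/2}=n/k^4$. Hence the normalized vectors of $\mathcal B$ have Gaussian width $o(\sqrt n)$.

By Gordon's inequality, with probability $1-o(1)$ we have $\|Z\beta\|\ge\frac34\sqrt d\,\|\beta\|$ on $\mathcal B$. Since $\|(X-Z)\beta\|\le8\mu=o(\sqrt k)$, eventually
$$\|X\beta\|\ge\tfrac12\sqrt d\,\|\beta\|\ge\delta:=\sqrt{\epsilon\gamma k/32}\qquad(\beta\in\mathcal B).\tag{D.2}$$

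Write $Z^T\boldsymbol\mu_\ell=\|\boldsymbol\mu_\ell\|g_\ell$ with $g_\ell$ standard Gaussian. By Markov's inequality and a union bound, $\|(|g_\ell|-h)_+\|\le\sqrt n/k$ for all $\ell$, with probability at least $1-1/k$. Then (D.1) and (D.2) give, for $\beta\in\mathcal B$,
$$|\langle X\beta,\boldsymbol\mu_\ell\rangle|\le m+\eta\|X\beta\|,\qquad m:=8\mu^2+8\mu h,\quad\eta:=\frac{2\mu}{k\sqrt\gamma}.\tag{D.3}$$
The rest of the argument is deterministic on this event.

**Checking the criterion.** Take any classifier satisfying (2.1). Write $\alpha_\ell=(\alpha_{i\ell})_{i\le n}$ and $t_\ell=\sum_{i:Y_i=\ell}\alpha_{i\ell}$. The negative entries of $\alpha_\ell$ have total mass at most $t_\ell$, so $\|\alpha_\ell\|_1\le2t_\ell$. Let
$$\mathcal G=\{\ell:\ t_\ell>0,\ \ n_\ell\le2n/(\epsilon k)\}.$$
At most $\epsilon k/2$ classes violate the size condition. Classes with $t_\ell=0$ have $w_\ell=0$, so at most one of them is ever predicted.

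For distinct $j,c\in\mathcal G$ with $t_j\ge t_c$, we have $u_{jc}=X\beta_{jc}$, where $\beta_{jc}=(\alpha_j-\alpha_c)/t_j$. This vector has $\ell_1$ norm at most $4$. Its entries on class $j$ sum to at least $1$.

Now take two such indices $j\ne j'$ for the same $c$. One of these classes, say $j$, carries at most $t_c/2$ of the negative mass of $\alpha_c$. The entries of $\beta_{j'c}$ on class $j$ then sum to at most $1/2$. So those of $\beta_{jc}-\beta_{j'c}$ sum to at least $1/2$.

A vector whose entries on class $j$ sum to at least $1/2$ has squared norm at least $1/(4n_j)\ge\epsilon k/(8n)$. Thus $\beta_{jc}$ and $\beta_{jc}-\beta_{j'c}$ lie in $\mathcal B$. By (D.2) and (D.3), Lemma D.1 applies.

**Part (a).** Suppose $\mathbb P_e<1/2-\epsilon$. By Markov's inequality, at least $\epsilon k$ classes have $\mathbb P_{e|c}\le(1-\epsilon)/2$. At least $\epsilon k/2-1$ of them lie in $\mathcal G$. Since $\eta\to0$, Lemma D.1(ii) gives
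$$c_1\sqrt{\frac{\epsilon\gamma k}{32}\log\Big(\frac{\epsilon k}2-2\Big)}\le\frac{32(\mu^2+\mu h)}\epsilon.$$
As $\mu h=o(\sqrt{k\log k})$, this contradicts the hypothesis for large $k$, provided $c_0$ is a small enough absolute constant.

**Part (b).** Here $(m/\delta+\eta)\sqrt{\log k}\to0$. By Lemma D.1(i), the classes in $\mathcal G$ contribute $o(1)$ to the accuracy. The other classes contribute at most $\epsilon/2+1/k$. ∎

### D.3 Proof of Proposition 4.3

Write $\Sigma=A^TA$ with $A$ of full row rank. Put $P=k^{-1}(I-\mathbf1\mathbf1^T/k)$ and $\Gamma=I+APA^T\succeq I$. For equal priors and unit noise, Theorem 3.2 of [23] states that, in probability,
$$WM\to PA^T\Gamma^{-1}A,\qquad WW^T\to\frac\gamma{1-\gamma}\big(P-PA^T\Gamma^{-1}AP\big)+PA^T\Gamma^{-2}AP.$$
For $j\ne c$ we have $P(e_j-e_c)=(e_j-e_c)/k$. Hence, in the limit,
$$|\langle w_j-w_c,\boldsymbol\mu_\ell\rangle|\le\frac{2\mu^2}k,\qquad\|w_j-w_c\|^2\ge\frac\gamma{1-\gamma}\Big(\frac2k-\frac{4\mu^2}{k^2}\Big)>\frac\gamma k.$$
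The last inequality uses $\mu^2\le k/4$, which holds for large $k$.

With probability tending to one, Lemma D.1 therefore applies with $\mathcal G=[k]$, $t_\ell=1/k$, $m=3\mu^2$, $\eta=0$ and $\delta=\sqrt{\gamma k}$. If $\mathbb P_e<1/2-\epsilon$, then part (ii) gives
$$c_1\sqrt{\gamma k\log(\epsilon k-1)}\le12\mu^2/\epsilon.$$
For small $c_0$ and large $k$, this contradicts the hypothesis. ∎
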